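# The price of different design points in the comparison of nonlinear curves and surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests for the equality of two regression functions are often required to allow both different design points and heteroscedastic errors. We ask how much is unavoidably lost because the design points differ. The *price* of two fixed designs is their minimax $L_2$ separation radius, divided by the larger of the two radii obtained when both groups share one of the designs. The functions have $d$ variables, and their derivatives up to an integer order $p$ are bounded by a known constant $L$. The errors are independent, with unknown distributions and a known bound on their fourth moments. If the errors are identically distributed within each group, the price is bounded uniformly over all designs. If they may be heteroscedastic, the largest price over all $L$ and all designs of at most $n$ points is bounded for $p=1$, and has exact order $n^{1/4}$ for $p\ge2$. For fixed $L$, it stays bounded if and only if $p=1$ or $d\le4p$. Proofs are given in the appendices.

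Keywords: Comparison of nonlinear functions, Fixed designs, Heteroscedasticity, Minimax testing

## 1. Introduction

When two groups are observed at the same design points, subtracting their responses removes the common regression function. Otherwise the functions have to be fitted before they can be compared. Zhao, Bakoyannis, Lourens and Tu [1] identified different design points and unequal variances as two features that a practical procedure should handle. They proposed an $L_2$ distance between separately fitted splines, calibrated by a wild bootstrap. In their simulations with correlated data, a competing test lost its power when the design points were moved apart, whereas theirs did not. This raises a question that concerns all tests: *can two designs, each adequate when both groups use it, be inadequate when each group uses its own?*

We show that the answer depends on an interaction between the two features. Different designs cost only a constant factor if each group has one unknown error distribution. Under heteroscedasticity they can make comparison impossible. For twice differentiable curves with a large derivative bound, we give two designs, either of which detects differences of order $n^{-1/4}$ when shared. With one design in each group, no test detects all differences of constant size. This is the largest possible loss. For a fixed derivative bound, we determine exactly the dimensions and integer smoothness orders for which the loss is unbounded.

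## 2. Existing results for curve and surface comparison

### 2.1. Tests with different design points

Young and Bowman [2] rely on the cancellation of smoothing biases, which can fail when the designs differ. Dette and Neumeyer [3, 4] allow different designs and heteroscedasticity, in an asymptotic framework with design densities and continuous variance functions. Sun and Dubey [5] allow both features for overlapping random designs. They obtain a minimax rate in a kernel discrepancy rather than in $L_2$.

### 2.2. Minimax results

The classical theory of $L_2$ separation treats white noise and regular designs [6]. The closest work on the geometry of two designs is that of Gao and Han [7]. They estimate the difference of two functions observed on shifted grids, and the shift matters because the baseline is rougher than the difference. In our setting all functions have the same smoothness, and the loss has another cause. For arbitrary linear observations with known Gaussian noise, Juditsky and Nemirovski [8] show that linear estimators are optimal within a logarithmic factor over a broad family of convex sets. We adapt their use of duality.

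### 2.3. Unknown variances

The threshold $d=4p$ is familiar from variance estimation on regular designs, where a rough mean can imitate noise [9, 10]. In linear models, Rao [11] studied when heteroscedastic variances can be estimated from residuals. Leave-out products were used for estimation and testing in [12, 13], and our variance corrections are of this type. We are not aware of earlier results on the price studied here.

## 3. Comparison at arbitrary design points

We observe $Y_{ij}=g_i(x_{ij})+\epsilon_{ij}$, for $i=1,2$ and $j=1,\dots,n_i$, and test $H_0:g_1=g_2$. Distance is measured by $\Delta=\|g_1-g_2\|_Q$, the $L_2$ norm for a probability measure $Q$ on $[0,1]^d$. The two-group statistic of [1] corresponds to taking for $Q$ the empirical distribution of the first design. We use the following conditions.

C1. The functions belong to $\mathcal G=\{g\in C^p(\mathbb R^d):\|g\|_{C^p}\le L\}$, where $p\ge1$ is an integer and $\|g\|_{C^p}=\max_{|\nu|\le p}\sup|\partial^\nu g|$.

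C2. The designs $X_i=(x_{ij})_j$ are arbitrary fixed lists in $[0,1]^d$, with ties allowed and $1\le n_i\le n$.

C3. The errors are independent, with $E\epsilon_{ij}=0$ and $E\epsilon_{ij}^4\le3$. Their distributions are otherwise unknown.

C4. The errors are identically distributed within each group.

The bound in C3 fixes the unit of the response, so $L$ is a signal-to-noise ratio. The subscript "het" refers to C1–C3, and "hom" to C1–C4.

Fix $\alpha\in(0,1/2)$. The radius $\rho(X_1,X_2)$ is the infimum of those $\rho$ for which some, possibly randomized, test has level $\alpha$ and has power at least $1-\alpha$ whenever $\Delta\ge\rho$. The price is

$$
\frac{\rho(X_1,X_2)}{\max\{\rho(X_1,X_1),\rho(X_2,X_2)\}}.
$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $p,d,\alpha$. We write $g_X$ for the vector of values of $g$ on $X$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm.

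### 3.1. Test statistics and comparison procedures

For a design $X$, let $S$ be a linear map from response vectors to $L_2(Q)$ that attains

$$
\lambda(X)=\min_S\Big\{\sup_{g\in\mathcal G}\|Sg_X-g\|_Q^2+\|S^*S\|_F\Big\}. \tag{1}
$$

The criterion is convex, continuous and coercive, so the minimum exists. It is positive because $\mathcal G$ contains nonzero constants. Put $W=S^*S$ and $\lambda_*=\max_i\lambda(X_i)$.

As in [1], we start from the distance between separate fits, $T=\|S_1Y_1-S_2Y_2\|_Q^2$. The errors of each group add $V=\sum_jW_{jj}\operatorname{var}(\epsilon_j)$ to its mean. The following procedure removes this term. Let $\gamma_n=n^{(d-4p)_+/(4d)}$.

Step 1: Compute $S_1$, $S_2$ and $T$.

Step 2: Divide each design into four parts by applying Lemma 4 of Appendix B to the design and then to its two parts.

Step 3: For each part $P$, choose two other parts $A,B$ of the same design. Fit $\hat g^A$ and $\hat g^B$ from these parts, using (1) with $Q$ replaced by $\sum_{j\in P}W_{jj}\delta_{x_j}$. For each group compute

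$$
\hat V=\sum_P\sum_{j\in P}W_{jj}\{Y_j-\hat g^A(x_j)\}\{Y_j-\hat g^B(x_j)\}.
$$

Step 4: Reject if $T-\hat V_1-\hat V_2>C(1+L^2\gamma_n^2)\lambda_*$.

### 3.2. The price under heteroscedastic errors

Let $\Pi_n(L)$ be the supremum of the price under C1–C3, over all $Q$ and all designs of at most $n$ points.

**Theorem 1.** *Assume C1–C3. In every dimension,*

$$
\sup_{L>0}\Pi_n(L)\asymp\begin{cases}1,&p=1,\\ n^{1/4},&p\ge2.\end{cases}
$$

*For $p\ge2$ and large $n$, there are two designs and a value of $L$, polynomial in $n$, such that*

$$
\max_i\rho_{\rm het}(X_i,X_i)\le Cn^{-1/4},\qquad \rho_{\rm het}(X_1,X_2)\ge1/2 .
$$

*Here $Q$ is the empirical distribution of $X_1$. The last inequality holds even for normal errors with variances in $[1/3,1]$.*

**Theorem 2.** *Assume C1–C3 and fix $L>0$. Then $\sup_n\Pi_n(L)<\infty$ if and only if $p=1$ or $d\le4p$. More precisely:*

*(a) For all designs and all $Q$,*

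$$
c\lambda_*\le\rho_{\rm het}^2(X_1,X_2)\le C(1+L^2\gamma_n^2)\lambda_*,
$$

*and Steps 1–4 achieve the upper bound. Hence $\Pi_n(L)\le C(1+L\gamma_n)$.*

*(b) If $p\ge2$ and $d>4p$, then $\Pi_n(L)\ge c(L\gamma_n)^{1/4}$ for all large $n$.*

For curves and surfaces $\gamma_n=1$, so an unbounded price requires an unbounded signal-to-noise ratio. For fixed $L$, the first dimension with an unbounded price is nine.

### 3.3. The price under identically distributed errors

Unknown variances alone do not cause this loss. For a design $X$, let $w(X)=\operatorname{tr}W$ and

$$
\tau(X)=\min\Big[1,\ \min_{M\succeq0,\ \operatorname{tr}M=1}\Big\{\sup_{g\in\mathcal G}g_X^TMg_X+\|M\|_F\Big\}\Big].
$$

This measures the accuracy of a quadratic variance estimator $Y^TMY$.

**Theorem 3.** *Assume C1–C4. For all $L$, all designs and all $Q$,*

$$
\rho_{\rm hom}^2(X_1,X_2)\asymp\max_{i=1,2}\{\lambda(X_i)+w(X_i)\tau(X_i)\}.
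$$

*In particular, the price is at most $C$.*

Table 1 summarizes the results. The proofs are in Appendices A–D.

Table 1: Largest price over all $Q$ and all designs of at most $n$ points

| Errors | Smoothness | Fixed $L$ | Supremum over $L$ |
|---|---|---|---|
| Identically distributed within groups | any $p$ | bounded | bounded |
| Heteroscedastic | $p=1$ | bounded | bounded |
| Heteroscedastic | $p\ge2$, $d\le4p$ | bounded | $\asymp n^{1/4}$ |
| Heteroscedastic | $p\ge2$, $d>4p$ | polynomial growth | $\asymp n^{1/4}$ |

## 4. An example

Let $p\ge2$ and $0<\kappa\le1/12$, and let $1/h\ge p$ be an integer. Divide $[0,1]^d$ into $N=h^{-d}$ cubic cells. The design $X_1$ has three replicates at each cell center $z$, and $Q$ is uniform on the centers. The design $X_2$ consists of the points $z+(j\kappa h,0,\dots,0)$, $j=1,2,3$.

Within a cell, the means on $X_2$ are nearly $\theta+jb$, where $\theta$ is the value at the center. Consider

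$$
q(y)=5y_1y_2-5y_1y_3+y_2y_3,\qquad q(\theta+b,\theta+2b,\theta+3b)=\theta^2+b^2. \tag{2}
$$

The form $q$ contains no squares, so its expectation does not involve the variances. If both groups use $X_2$, it can be applied to the differences of their responses.

If the first group uses $X_1$, a large common slope remains unknown. Eliminating it leaves the contrasts $2Y_1-Y_2$ and $3Y_1-Y_3$ of the second group's three responses. Their covariance matrix is

$$
\begin{pmatrix}3&4\\4&7\end{pmatrix} \tag{3}
$$

in both of the following cases:

- $\theta=0$, and the error variances are $(2/3,1/3,1)$;
- $\theta\sim N(0,1/2)$, and all error variances are $1/2$.

Thus heteroscedasticity imitates a difference between the curves. Appendix C turns this observation into a proof.

## 5. Discussion

Under C1–C4, two designs can be assessed separately, and their relative position affects only constants. Under heteroscedasticity this remains true for curves and surfaces with a bounded signal-to-noise ratio, but it fails in general. The failure applies to every test, so no choice of smoother or resampling scheme removes it.

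Several questions remain. Theorem 2 does not determine the exact exponent for fixed $L$ when $p\ge2$ and $d>4p$. Our tests use $p$, $L$ and the moment bound, and their critical values are conservative. We have not studied adaptation, bootstrap calibration or correlated errors.

# Appendices

## A. Preliminary results

When only one design is involved, we omit the group index and write $n$ for its size. Fix a smooth function $0\le\phi\le1$, supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$.

Let $r(X)$ be the radius for testing $g=0$ from one sample. In either error model,

$$
r(X_i)\le\rho(X_1,X_2),\qquad r(X)\le\rho(X,X)\le2r(X). \tag{4}
$$

The lower bounds follow by simulating the other group with regression function zero. The upper bound follows by applying a one-sample test to $(Y_1-Y_2)/2$.

We use two standard facts.

- *Le Cam's bound.* Let $P_0$ be a mixture of null distributions. Let $P_1$ be a mixture whose parameter, except with probability $\varepsilon$, is admissible and at distance at least $\rho$. If $\mathrm{TV}(P_0,P_1)+\varepsilon<1-2\alpha$, then the radius is at least $\rho$.
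- *The minimax theorem* [14]. A minimum over a compact convex set and a supremum over a convex set may be interchanged if the function is convex and lower semicontinuous in the first variable and concave in the second.

### A.1. Quadratic statistics and mixtures

**Lemma 1.** *Let $\epsilon$ satisfy C3. Let $U,U'$ be linear maps into a Hilbert space, and let $\mu,\mu',\delta$ be elements of that space. Suppose that $\|U^*U\|_F$, $\|U'^*U'\|_F$, $\|\mu-\delta\|^2$ and $\|\mu'-\delta\|^2$ are at most $\eta$. Then $\tilde T=\langle\mu+U\epsilon,\mu'+U'\epsilon\rangle-E\langle U\epsilon,U'\epsilon\rangle$ satisfies*

$$
E(\tilde T-\|\delta\|^2)^2\le C\eta(\eta+\|\delta\|^2). \tag{5}
$$

*Proof.* We have $|\langle\mu,\mu'\rangle-\|\delta\|^2|\le2\sqrt\eta\|\delta\|+\eta$. Each linear term has second moment at most $\sqrt3\,\eta(\|\delta\|+\sqrt\eta)^2$. The quadratic term has variance at most $6\|U^*U'\|_F^2\le6\eta^2$. ∎

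Suppose that an observable statistic satisfies (5), with $\|\delta\|=\Delta$, throughout the model. Rejecting when it exceeds a suitable multiple of $\eta$ then gives $\rho^2\le C\eta$, by Chebyshev's inequality.

**Lemma 2.** *Let $\xi$ have independent centered coordinates, each confined to an interval of length two. Let $Z$ be an independent standard normal vector. For any matrix $A$, the laws of $A\xi+Z$ and $Z$ are within $2\|A^TA\|_F$ in total variation.*

*Proof.* Put $M=A^TA$. We may assume that $\|M\|_F\le1/2$. Let $\xi'$ be an independent copy of $\xi$. By Hoeffding's lemma, we may replace $\xi'$ and then $\xi$ by standard normal vectors to obtain

$$
1+\chi^2=Ee^{\xi^TM\xi'}\le\det(I-M^2)^{-1/2}\le e^{\|M\|_F^2}.
$$

Now use $\mathrm{TV}\le\sqrt{\chi^2}/2$. ∎

### A.2. A lower bound for one design

The next lemma supplies the random-sign construction of [6] on an arbitrary design. The idea that rescaled Taylor coefficients pass through only boundedly many critical scales comes from Whitney extension theory [15].

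**Lemma 3.** *For every design $X$, possibly empty, there are finitely many $\psi_k\in\mathcal G$ with disjoint supports such that*

$$
\sum_k|\psi_{k,X}|^4\le1,\qquad\sum_k\|\psi_k\|_Q^2\ge c\lambda(X). \tag{6}
$$

*Consequently $r_{\rm het}^2(X)\ge r_{\rm hom}^2(X)\ge c\lambda(X)$. By homogeneity, (6) holds for any finite measure $Q$ on $[0,1]^d$.*

*Proof.* The consequence follows from Lemma 2 and Le Cam's bound. Take standard normal errors and $g=a\sum_k\xi_k\psi_k$, with independent random signs and a small constant $a$. For the empty design, (6) holds with the single function $\psi=L$. We now assume $n\ge1$.

*Duality.* Let $\pi$ range over finitely supported distributions on $\mathcal G$. Let $D$ range over the matrices $(D'+I/\sqrt n)/2$ with $D'\succeq0$ and $\|D'\|_F\le1$. Put

$$
F(S;\pi,D)=\int\|Sg_X-g\|_Q^2\,d\pi(g)+\operatorname{tr}(DS^*S).
$$

For every $S$, $\sup_{\pi,D}F\ge\lambda/2$. Since $F(0;\pi,D)\le L^2$ and $F\ge\operatorname{tr}(S^*S)/(2\sqrt n)$, all minimizations over $S$ can be restricted to one weakly compact ball. The minimax theorem gives $\pi,D$ with $\inf_SF\ge\lambda/3$.

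Take $g\sim\pi$ and an independent $\zeta\sim N(0,D)$. The random variables $g(x)$ and $\zeta_j$ span a finite-dimensional Hilbert space, whose norm we write as $|\cdot|$. Let $\mathcal R$ be the projection onto the orthogonal complement of the variables $g(x_j)+\zeta_j$, and put $\Phi(x)=\mathcal Rg(x)$. Taking for $S$ the least squares predictor of $g$ from these variables gives the first of the inequalities

$$
\int|\Phi|^2dQ\ge\lambda/3,\qquad|\partial^\nu\Phi|\le L\quad(|\nu|\le p).
$$

The second holds because $\mathcal R$ is a contraction. Also $\Phi(x_j)=-\mathcal R\zeta_j$. The Gram matrix $\Gamma$ of these vectors therefore satisfies $0\preceq\Gamma\preceq D$, so $\|\Gamma\|_F\le1$.

*Critical scales.* Let $m$ be the number of multi-indices with $|\nu|<p$. For $k\ge0$ define

$$
G_k(x)=L^{-2}\sum_{|\nu|<p}4^{k(p-|\nu|)}\,\partial^\nu\Phi(x)\otimes\partial^\nu\Phi(x).
$$

These operators have rank at most $m$, and $G_0\preceq mI$ and $4G_k\preceq G_{k+1}\preceq4^pG_k$. In particular, each nonzero ordered eigenvalue grows by a factor of at least four at each step. Taylor's formula gives a constant $C_0\ge1$ such that

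$$
I+G_k(y)\preceq C_0\{I+G_k(x)\}\quad\text{if }|x-y|_\infty\le2^{-k}. \tag{7}
$$

Fix $x$ with $v=\Phi(x)\ne0$, and let $t\ge m$. The function $f(s)=s/(s+t)$ is operator monotone, and $f(4^ps)-f(s)\le4^p\omega(s)$, where $\omega(s)=\min(s/t,t/s)$. We have $f(G_0)\preceq I/2$. Also $\langle f(G_k)v,v\rangle\to|v|^2$, because $v$ lies in the common range of the $G_k$. Telescoping gives

$$
\sum_k\langle\omega(G_k)v,v\rangle\ge c_1|v|^2,\qquad c_1=4^{-p}/2 .
$$

Put $R=6m/c_1$. By geometric growth, the eigenvalues outside $[t/R,tR]$ contribute at most $(3m/R)|v|^2=c_1|v|^2/2$. Over all $k$, at most $m(1+\log_2R)$ eigenvalues lie in this interval. Hence some $G_k(x)$ has a unit eigenvector $u$, with eigenvalue in $[t/R,tR]$, such that $|\langle u,v\rangle|\ge c_2|v|$. The constant $c_2$ does not depend on $t$.

*Localization.* Set $R'=12C_0R/c_2^2$ and $t=\max(m,2C_0R')$. For a dyadic cube $J$ with side $2^{-k}$ and center $z$, let $A_J=I+G_k(z)$. Let $P_J$ be its spectral projection on $[t/R',tR']$, which has rank at most $m$.

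For $x,k,u$ as above and the cube $J\ni x$, (7) gives $\langle A_Ju,u\rangle\le2C_0tR$ and $\langle A_J^{-1}u,u\rangle\le C_0R/t$. Thus $|u-P_Ju|^2\le3C_0R/R'=c_2^2/4$, and

$$
|P_J\Phi(x)|\ge c_2|\Phi(x)|/2. \tag{8}
$$

For every $J$ and every $e$ in an orthonormal basis of the range of $P_J$, define

$$
\psi_{J,e}(y)=\phi(2^{k-1}(y-z))\,\langle\Phi(y),e\rangle .
$$

Its support lies in the closed concentric cube $2J$. By (7), $|\partial^\nu\langle\Phi,e\rangle|\le CL2^{-k(p-|\nu|)}$ on $2J$ for $|\nu|\le p$. Leibniz's rule gives $\|\psi_{J,e}\|_{C^p}\le CL$. By (8), $\sum\|\psi_{J,e}\|_Q^2\ge c\lambda$.

If $P_J\ne0$ and $y\in2J$, then (7) shows that $G_k(y)$ has an eigenvalue in $[1,C_0tR']$. This occurs for at most $C$ values of $k$. So each point lies in at most $C$ of the cubes $2J$, counted once for each $e$.

*Disjoint supports.* Keep a finite subfamily with $\sum\|\psi_{J,e}\|_Q^2\ge c\lambda$, and order its cubes $2J$ by decreasing size. An earlier cube that meets a given cube contains one of its vertices. Greedy coloring therefore divides the family into at most $C$ classes of disjoint cubes, and one class still has $\sum\|\psi_{J,e}\|_Q^2\ge c\lambda$.

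For a member $\psi$ of this class, $|\psi_X|^2$ is at most the operator norm of the block of $\Gamma$ indexed by the design points in $2J$. These blocks are disjoint, so $\sum|\psi_X|^4\le\|\Gamma\|_F^2\le1$. Dividing the functions by a constant gives (6). ∎

## B. Upper bounds in Theorems 1 and 2

### B.1. The general bound

For each group, $V\le\sqrt3\operatorname{tr}W\le\sqrt{3n}\,\lambda$. By Lemma 1, the uncorrected statistic $T$ satisfies (5) with $\eta=\sqrt n\lambda_*$. Lemma 3 and (4) now give $\Pi_n(L)\le Cn^{1/4}$.

### B.2. The case $p=1$

Fix a design and put $\eta=r_{\rm het}^2(X)\ge c\lambda$. We construct smoothers $S^A,S^B$, each with criterion (1) at most $C\eta$, such that $|E\langle S^A\epsilon,S^B\epsilon\rangle|\le C\eta$. If $n=1$, both can be $S$. Suppose that $n\ge2$.

Let $\ell_j$ be the distance from $x_j$ to the nearest design point with another index, and let $t_j=\min(L\ell_j,1)$. Put $\psi_j(x)=c_0t_j\phi(\sqrt d(x-x_j)/\ell_j)$, with $\psi_j=0$ if $\ell_j=0$. For a small constant $c_0$ these functions belong to $\mathcal G$. They have disjoint supports, and each vanishes at the other design points.

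With random signs $\xi_j$, the function $\sum\xi_j\psi_j$ observed without error gives the same data as $g=0$ observed with errors $c_0t_j\xi_j$. Hence $\sum\|\psi_j\|_Q^2\le\eta$. If $|y_j|\le t_j$ for all $j$, then $c_0y=f_X$ for some $f\in\mathcal G$ with $\|f\|_Q^2\le\eta$. The bias bound in (1) now gives the first of the inequalities

$$
\|Sy\|_Q^2\le C\eta,\qquad\sum_jW_{jj}t_j^2\le C\eta. \tag{9}
$$

The second follows by averaging the first over $y_j=\pm t_j$.

Assign a nearest neighbor $j'$ to each $j$. At a replicated location, take the next index there, or the previous one for the last index. Otherwise take the nearest neighbor with the smallest index.

Along a cycle of this map all distances are equal, and the tie rules force the cycle to have length two. So the indices can be colored $A$ and $B$ with $j$ and $j'$ always different. Each index is the chosen neighbor of at most $C$ others, because distinct points with a common nearest neighbor subtend an angle of at least $60^\circ$ at it.

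Call $j$ isolated if $t_j=1$. Let $(P^Ay)_j=y_j$ if $j$ is isolated or has color $A$, and let $(P^Ay)_j=y_{j'}$ otherwise. Define $P^B$ likewise, and put $S^A=SP^A$ and $S^B=SP^B$. We have $\|P^A\|_{\rm op}\le C$ and $|(P^Ag_X-g_X)_j|\le\sqrt d\,t_j$, and similarly for $B$. By (9), both smoothers have criterion at most $C\eta$.

If $j$ is not isolated, one of the $j$th columns of $P^A$ and $P^B$ is zero. If $j$ is isolated, so is every $k$ with $k'=j$, and both columns equal the coordinate vector $e_j$. Therefore

$$
E\langle S^A\epsilon,S^B\epsilon\rangle=\sum_{j\text{ isolated}}W_{jj}\operatorname{var}(\epsilon_j)\le C\eta .
$$

Lemma 1, applied to $\langle S_1^AY_1-S_2^AY_2,\ S_1^BY_1-S_2^BY_2\rangle$, gives $\rho_{\rm het}(X_1,X_2)\le C\max_ir_{\rm het}(X_i)$. By (4), $\Pi_n(L)\le C$.

### B.3. Splitting an arbitrary design

Write $|\cdot|_4$ for the $\ell_4$ norm.

**Lemma 4.** *Every design of at most $n$ points can be divided into two parts, possibly empty, such that each part $A$ satisfies*

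$$
|g_X|_4\le C(|g_A|_4+\gamma_n\|g\|_{C^p})\quad\text{for all }g\in C^p(\mathbb R^d).
$$

*Proof.* It suffices to find signs $\xi_j$ such that, whenever $\|g\|_{C^p}\le1$,

$$
\Big|\sum_j\xi_jg(x_j)^4\Big|\le\frac12\sum_jg(x_j)^4+C\gamma_n^4. \tag{10}
$$

Subdivide $[0,1]^d$ repeatedly, giving each cube $b^d$ equal children. Write $\ell_J$ for the side of a cube $J$. Choose the constant integer $b\ge8$ so that, for every polynomial $P$ of degree less than $p$:

- every child $J'$ of $J$ has $\sup_{J'}|P|\ge4b^{-p}\sup_J|P|$;
- some child has $\inf_{J'}|P|\ge\frac12\sup_J|P|$.

This is possible because equivalence of norms on polynomials gives these bounds with the factors $cb^{1-p}$ and $1-C/b$.

*Choice of signs.* We use iterated rounding, as in [16]. Let $m$ be the dimension of the space $\mathcal P$ of polynomials of degree at most $4p$. Start with $\xi=0$, at a level where each cube contains at most one distinct design location. Process the cubes level by level, from fine to coarse.

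While more than $m$ indices in $J$ have $|\xi_j|<1$, there is a nonzero vector on these indices that annihilates $\mathcal P$. Move $\xi$ along it until another coordinate reaches $\pm1$. Let $F_J$ be the set of at most $m$ indices in $J$ that remain fractional. After the unit cube, round the remaining coordinates arbitrarily.

When the processing of $J$ ends, $\sum_{x_j\in J}\xi_jP(x_j)=0$ for $P\in\mathcal P$. Within $J$, only the coordinates in $F_J$ change afterwards. So the final signs satisfy

$$
\Big|\sum_{x_j\in J}\xi_jP(x_j)\Big|\le2\sum_{j\in F_J}|P(x_j)|,\qquad P\in\mathcal P. \tag{11}
$$

A finer cube containing design points inherits $F_J$ and (11) from its ancestor at the starting level. An empty cube has $F_J=\emptyset$.

*Decomposition of $g$.* Let $P_J$ be the Taylor polynomial of degree $p-1$ at the center of $J$, so that $|g-P_J|\le C_1\ell_J^p$ on $J$. Let $K>1$ be a constant with $K\ge8C_1b^p$. Call $J$ *large* if $\sup_J|g|\ge K\ell_J^p$, and *clear* if $\inf_J|g|\ge K\ell_J^p$.

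By the choice of $b$, all children of a large cube are large, and at least one is clear. Descendants of a clear cube are clear. Hence the descendants of a large cube $R$ that are not clear have total volume at most $b^d\operatorname{vol}(R)$.

The unit cube is not large, and each point where $g\ne0$ lies in a unique maximal large cube $R$. On $R$,

$$
g^4=P_R^4+\sum_{J\subsetneq R}(P_J^4-P_{\hat J}^4)1_J,
$$

where $\hat J$ is the parent of $J$. Since $\hat R$ is not large, $|P_R|\le(Kb^p+C_1)\ell_R^p$ on $R$. On $J$ we have $|P_J^4-P_{\hat J}^4|\le C_2(|g|+\ell_J^p)^3\ell_J^p$, where $C_2$ does not depend on $K$.

Apply (11) to each polynomial in this expansion. The terms with $J\subsetneq R$ and $|g(x_j)|\ge K\ell_J^p$ are dominated by a geometric series for each $j$. Their total is at most $32C_2K^{-1}\sum_jg(x_j)^4$, and we take $K\ge64C_2$.

Each remaining term is at most $C\ell_J^{4p}$. It belongs to a maximal large cube, or to a descendant of one that is not clear. If $d\le4p$, these terms sum to at most $C$, by the volume bound and $|F_J|\le m$. If $d>4p$, they sum to at most

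$$
C\sum_{k\ge0}\min(mb^{kd},n)\,b^{-4kp}\le Cn^{1-4p/d}.
$$

This proves (10). ∎

### B.4. Proof of Theorem 2(a)

The lower bound follows from Lemma 3 and (4). For the upper bound, note that each of the four parts in Step 2 satisfies the inequality of Lemma 4, with a larger constant.

Fix $P,A,B$ as in Step 3, and put $Q'=\sum_{j\in P}W_{jj}\delta_{x_j}$. Apply Lemma 3 to the design $A$ and the measure $Q'$. Then $f=\sum_k\psi_k$ belongs to $\mathcal G$ and has $|f_A|_4\le1$. By the Cauchy–Schwarz inequality,

$$
\sum_k\|\psi_k\|_{Q'}^2=\|f\|_{Q'}^2\le\|W\|_F\,|f_X|_4^2\le C(1+L^2\gamma_n^2)\lambda_*=:\eta .
$$

Hence the smoother defining $\hat g^A$ has criterion at most $C\eta$, and the same holds for $B$.

Apply Lemma 1 with $\delta=0$ to the two residual vectors of Step 3, in $\mathbb R^P$ with weights $W_{jj}$. The identity map into this space contributes $(\sum_{j\in P}W_{jj}^2)^{1/2}\le\lambda_*$ to the Frobenius bounds. Since $P,A,B$ are disjoint, the expected product of the noise terms is $\sum_{j\in P}W_{jj}\operatorname{var}(\epsilon_j)$.

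Summing over the four parts gives $E(\hat V-V)^2\le C\eta^2$. By Lemma 1 again, $T-\hat V_1-\hat V_2$ satisfies (5). ∎

## C. Lower bounds in Theorems 1 and 2

Identical designs give $\Pi_n(L)\ge1$. For $p\ge2$ and large $n$, we use the designs of Section 4, with the largest admissible $N\le n/3$. Thus $N\asymp n$.

Put $a=Lh^p$. In the cell with center $z$, let $y$ be the first coordinate of $(x-z)/h$. There is a constant $c_0\le1/5$ such that $\mathcal G$ contains every function given, cell by cell, by

$$
\phi((x-z)/h)\,(b_0+b_1y+b_2y^2),\qquad|b_0|,|b_1|,|b_2|\le c_0a. \tag{12}
$$

### C.1. Shared designs

We claim that, for $\kappa$ smaller than a constant,

$$
\rho_{\rm het}^2(X_i,X_i)\le C(a^2\kappa^4+N^{-1/2}),\qquad i=1,2. \tag{13}
$$

By (4), it suffices to treat one sample. Let $\bar q$ be the average over the cells of the form (2), evaluated at the three responses. On $X_2$ the means are $\theta+jb+u_j$, where $\theta=g(z)$, $b=\kappa h\,\partial_1g(z)$, and $u$ is the vector of Taylor remainders.

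Choose $p$ consecutive centers $z'$ in the first coordinate direction, including $z$. The Taylor polynomial of degree $p-1$ in $y$ differs from $g$ by at most $Ca$ at these centers. Its coefficients are therefore at most $C(\max|g(z')|+a)$. It follows that $|u|\le C\kappa^2(\max|g(z')|+a)$.

Let $\Theta\ge\|g\|_Q^2$ be the average of $\theta^2+b^2$. Each center is used for at most $2p$ cells, so the average of $|u|^2$ is at most $C\kappa^4(\Theta+a^2)$. By (2), the value of $q$ at the means is at least $(\theta^2+b^2)/2-C|u|^2$. For small $\kappa$ we obtain

$$
E\bar q\ge\Theta/4-Ca^2\kappa^4,\qquad\operatorname{var}\bar q\le C(1+\Theta+a^2\kappa^4)/N .
$$

When $g=0$, the mean is zero and the variance is at most $C/N$. Chebyshev's inequality gives (13) for $X_2$. For $X_1$, the same argument applies with $b=0$ and $u=0$.

### C.2. Completion of Theorem 1

Take $\kappa=N^{-3}$, and choose $L$ so that $c_0a=N^5$. By (13), both shared-design radii are at most $CN^{-1/4}$.

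Independently in each cell, draw $U$ uniformly from $[-N^2,N^2]$ and draw an independent $\theta\sim N(0,1/2)$. All errors are normal, and those of the first group have variance one.

- Under the null mixture, $g_1=g_2$ is given by (12) with polynomial $Uy/\kappa$. The second group's variances are $(2/3,1/3,1)$ in each cell.
- Under the alternative mixture, $g_1=0$ and $g_2$ has polynomial $\theta+Uy/\kappa$. The second group's variances are $1/2$.

With probability tending to one, the alternative has $g_2\in\mathcal G$ and $\Delta\ge1/2$. The first group's data are pure noise under both mixtures.

In a cell of the second group, write $Y_j=jU+Z_j$, where $Z$ is independent of $U$. Use the coordinates $(Y_1,\,2Y_1-Y_2,\,3Y_1-Y_3)$. The last two do not involve $U$, and by (3) they have the same normal law under both mixtures. Replacing the first coordinate $U+Z_1$ by $U$ changes either law by at most $E|Z_1|/(2N^2)\le1/(2N^2)$ in total variation. After this replacement the two laws agree.

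The mixtures are thus within $1/N$ of each other, and $\rho_{\rm het}(X_1,X_2)\ge1/2$ for large $N$. Together with B.1 and B.2, this proves Theorem 1. ∎

### C.3. Completion of Theorem 2

Fix $L$, let $d>4p$, and take $\kappa=(a^2\sqrt N)^{-1/4}\asymp(L\gamma_n)^{-1/2}$. Both $a$ and $\kappa$ tend to zero. In each cell draw independent signs $\xi_0,\xi_1,\xi_2$.

- Under the null mixture, $g_1=g_2$ has polynomial $c_0a\,\xi_0(y-y^2)$ in (12).
- Under the alternative mixture, $g_1=0$ and $g_2$ has polynomial $c_0a\,(\xi_0\sqrt{6\kappa^3}+\xi_1\sqrt{1-6\kappa}\,y+\xi_2y^2)$.

The means at the design points lie in $[-1,1]$. Given these means, let the responses be independent with values $\pm1$. Their fourth central moments are at most $4/3$, so C3 holds. The first group consists of fair signs under both mixtures.

In a cell of the second group, the law of the responses is determined by the expected products of one, two and three distinct means. The odd products have expectation zero under both mixtures. For $y_j=j\kappa$ and distinct $j,k\in\{1,2,3\}$, the identity $jk(6-j-k)=6$ gives

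$$
(y_j-y_j^2)(y_k-y_k^2)=6\kappa^3+(1-6\kappa)y_jy_k+y_j^2y_k^2 .
$$

So the expected products of two means also agree, and the mixtures coincide.

Every alternative has $\Delta^2=6c_0^2a^2\kappa^3$, whereas the bound (13) is $Ca^2\kappa^4$. The price is at least $c\kappa^{-1/2}\ge c(L\gamma_n)^{1/4}$, which proves (b). The first assertion of Theorem 2 follows from (a), (b) and B.2. ∎

## D. Proof of Theorem 3

### D.1. Upper bound

Let $v$ be the error variance of a group. If $\tau<1$, put $\hat v=Y^TMY$ for a minimizing $M$. Lemma 1, with $U=U'=M^{1/2}$ and $\delta=0$, gives $E(\hat v-v)^2\le C\tau^2$. If $\tau=1$, the same bound holds for $\hat v=0$. Hence $T-\sum_iw_i\hat v_i$ satisfies (5) with $\eta=\max_i(\lambda_i+w_i\tau_i)$.

### D.2. Functions that imitate noise

For the lower bound, fix one design. By (4) and Lemma 3, it remains to show that $r_{\rm hom}^2\ge cw\tau$ when $w\tau\ge K\lambda$, where $K$ is a large constant.

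We use two theorems of Fefferman. Let $E\subset\mathbb R^d$ be finite and let $s:E\to[0,\infty)$. For $y:E\to\mathbb R$, let $\|y\|_{E,s}$ be the infimum of those $b$ for which some $F$ has $\|F\|_{C^p}\le b$ and $|F-y|\le bs$ on $E$. There are constants $k^\#$ and $C$, depending only on $p,d$, with the following properties.

- By [17], $\|y\|_{E,s}\le C\max\{\|y\|_{E',s}:E'\subset E,\ |E'|\le k^\#\}$.
- By [18], there is a linear map $y\mapsto F\in C^p(\mathbb R^d)$ with $\|F\|_{C^p}\le C\|y\|_{E,s}$ and $|F-y|\le C\|y\|_{E,s}\,s$ on $E$.

**Lemma 5.** *Let $t=\tau/2$. There are an index set $G$ with $|G^c|\le C/t^2$ and a linear map $\xi\mapsto F_\xi$ on $\mathbb R^G$ such that $\|F_\xi\|_{C^p}\le CL|\xi|_\infty$. The values of $F_\xi$ are $\sqrt t\,\xi$ on $G$ and $\sqrt t\,B\xi$ on $G^c$, where $\|B\|_{\rm op}\le\sqrt2$.*

*Proof.* Apply the minimax theorem to the definition of $\tau$. It gives a finitely supported distribution $\pi$ on $\mathcal G$ and a matrix $D\succeq0$ with $\|D\|_F\le1$, such that $\Sigma+D\succeq tI$, where $\Sigma=\int g_Xg_X^T\,d\pi$. Define

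$$
f_j=\int\sqrt t\,\langle g_X,(\Sigma+D)^{-1}e_j\rangle\,g\,d\pi(g).
$$

The scalar coefficient has $L_2(\pi)$ norm at most one, so $f_j\in\mathcal G$. Moreover $f_{j,X}=\sqrt te_j-Ze_j$, where $Z=\sqrt tD(\Sigma+D)^{-1}$. Put $s_k=\max_j|Z_{kj}|$. Then $\sum_ks_k^2\le\|Z\|_F^2\le1/t$.

At each distinct location, retain an index with the smallest $s_k$. Let $|\xi|_\infty\le1$. For a set $E'$ of at most $k^\#$ retained indices, the function $\sum_{j\in E'}\xi_jf_j$ has norm at most $k^\#L$. Its value at $x_k$ is within $k^\#s_k$ of $\sqrt t\xi_k$ for $k\in E'$. Fefferman's theorems, with tolerance $s/L$, give a linear map such that

$$
\|F_\xi\|_{C^p}\le CL,\qquad|F_\xi(x_k)-\sqrt t\xi_k|\le Cs_k
$$

at the retained indices. If a discarded index $k$ shares its location with the retained index $k_0$, then $f_k(x_k)=f_k(x_{k_0})$ implies $\sqrt t\le2s_k$. So the bound holds at all indices, with a larger constant.

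Thus $F_{\xi,X}=\sqrt t(I+B^0)\xi$, where the row sums $u_k=\sum_j|B^0_{kj}|$ satisfy $\sum_ku_k^2\le C/t^2$. The set $G_0=\{k:u_k\le1/2\}$ omits at most $C/t^2$ indices.

The block of $I+B^0$ on $G_0$ has an inverse with $\ell_\infty$ operator norm at most two. Compose the map with this inverse, using zero inputs outside $G_0$. The values are now $\sqrt t\xi$ on $G_0$ and $\sqrt tB^1\xi$ elsewhere, with $\sum_j|B^1_{kj}|\le2u_k$.

Finally, let $G=\{j\in G_0:\sum_ku_k|B^1_{kj}|\le1\}$. This removes at most $2\sum_ku_k^2$ further indices. For $\xi$ supported on $G$, the values on $G_0\setminus G$ are zero, and

$$
|B^1\xi|^2\le\sum_k2u_k\sum_j|B^1_{kj}|\,\xi_j^2\le2|\xi|^2 .
$$

This completes the proof. ∎

### D.3. Lower bound

Let $\xi$ consist of independent signs, and let $a\le1$ be a small constant such that $g=aF_\xi\in\mathcal G$. Put $\beta=a\sqrt t$ and $m=|G^c|$, so that $\beta^2\sqrt m\le Ca^2$. With $Z\sim N(0,I/4)$ and further independent signs $\xi'$, define

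$$
P_1=\operatorname{Law}\{\beta(\xi,B\xi)+Z\},\quad P_0=\operatorname{Law}\{\beta(\xi,\xi')+Z\},\quad P_*=\operatorname{Law}\{\beta(\xi,0)+Z\}.
$$

The law $P_1$ is the mixture over $g$ with normal errors. The law $P_0$ is a null distribution satisfying C3 and C4.

Lemma 2 gives $\mathrm{TV}(P_0,P_*)\le C\beta^2\sqrt m$. To compare $P_1$ with $P_*$, condition on the responses in $G$. The $\xi_j$ remain independent, with conditional means $\bar\xi_j=\tanh(4\beta Y_j)$. These means are independent and symmetric, with $E\bar\xi_j^2\le16\beta^2$. Apply Lemma 2 to $\xi-\bar\xi$, and then remove the normal shift $\beta B\bar\xi$. This gives

$$
\mathrm{TV}(P_1,P_*)\le C\beta^2\|B^TB\|_F+C\beta E|B\bar\xi|\le C\beta^2\sqrt m .
$$

Hence $\mathrm{TV}(P_0,P_1)\le Ca^2$.

It remains to check separation. Write $g_X=\beta A\xi$, where $A\xi=(\xi,B\xi)$. Then $\|A\|_{\rm op}^2\le3$ and $\|AA^T-I\|_F\le C\sqrt m\le C/t$. Since $\|W\|_F\le\lambda$,

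$$
E\|Sg_X\|_Q^2=\beta^2\operatorname{tr}(WAA^T)\ge a^2(tw-C\lambda),\qquad\operatorname{var}\|Sg_X\|_Q^2\le Ca^4\lambda^2 .
$$

Fix the constant $a$ so that $\mathrm{TV}(P_0,P_1)+a^2<1-2\alpha$, and then take $K$ large. By Chebyshev's inequality, with probability at least $1-a^2$,

$$
\|g\|_Q\ge\|Sg_X\|_Q-\sqrt\lambda\ge a\sqrt{tw}/2 .
$$

Le Cam's bound gives $r_{\rm hom}^2\ge cw\tau$, which completes the proof of Theorem 3. ∎
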